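# Relaxing the Mysovskii condition for Newton's method: Hölder exponents above 1/2 and uniformly convex spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f'$ be $(K,p)$-Hölder continuous with $\|f'(x)^{-1}\|\le B$ on a convex domain containing a suitable ball, and let $\eta$ bound the first Newton step. The known Mysovskii-type convergence condition is $H=BK\eta^p/(1+p)<1$. We show that the bound 1 can be raised in every Banach space if $1/2<p\le1$, and for all $0<p\le 1$ if the domain space is uniformly convex. For $p=1$, Mysovskii's condition $BK\eta<2$ becomes $BK\eta\le2.004$ in Banach spaces and $BK\eta\le 2.1$ in Hilbert spaces. On the real line the exact threshold is $H=2^{p/(1+p)}$. For $H<1$ we obtain a smaller ball and a smaller error bound in every Banach space and for all $0<p\le1$.

*Keywords:* Newton's method; Mysovskii theorem; Semilocal convergence; Hölder continuous derivative

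## 1. Introduction

Let $E_1,E_2$ be Banach spaces, regarded as real, let $D\subset E_1$ be open and convex, and let $f:D\to E_2$ be Fréchet differentiable. This paper concerns the convergence of Newton's iteration

$$x_{n+1}=x_n-f'(x_n)^{-1}f(x_n),\qquad x_0\in D, \tag{1}$$

to a zero of $f$. Throughout, $f'(x)$ is invertible on $D$, and there are $0<p\le1$ and $B,K,\eta>0$ such that for all $x,y\in D$

$$\|f'(x)-f'(y)\|\le K\|x-y\|^p,\qquad \|f'(x)^{-1}\|\le B,\qquad \|x_1-x_0\|\le\eta. \tag{2}$$

Put

$$H=\frac{BK\eta^p}{1+p},\qquad \lambda_n=H^{((1+p)^n-1)/p},$$

so that $\lambda_1=H$ and $\lambda_{n+1}=H\lambda_n^{1+p}$.

For $p=1$, convergence under $BK\eta<2$ is the classical theorem of Mysovskii (see [1,2]). Huang [3, Theorem 1] treated all $0<p\le 1$. He proved that if $H<1$ and $D$ contains the closed ball about $x_1$ of radius $\sigma\eta$, where $\sigma=\sum_{i\ge1}\lambda_i$, then (1) converges to a zero $x^*$ and

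$$\|x_n-x^*\|\le\eta\sum_{i\ge n}\lambda_i .$$

He also showed that the order $1+p$ is attained.

Affine invariant versions of Mysovskii's theorem [4,5] replace the constants in (2) by others. The version for underdetermined systems in [6] keeps the constant 2 and the series. For scalar equations, Mikheev [7] weakened the restriction in a form of the theorem that uses an estimate of the initial error. Outside the scalar case, we know of no result that admits $H\ge1$ under (2).

We prove such results below. The usual proof needs the bound $B$ only at the iterates, whereas we use it along paths joining the iterates to the zero. These paths, and the resulting estimate $\|x-x^*\|\le B\|f(x)\|$, are classical (see [8], [9, Section 5.3] and [6]). For $H<1$ they readily reduce Huang's error bound to its first term for $n\ge1$. They also replace $\sigma$, which tends to infinity as $H\to1$, by a number below 2.

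The main new step is to represent the third error by two different double integrals. The classical estimate can be exact in the first only if a certain number $b$ is at least $p$, and in the second only if $b\le1-p$. For $p>1/2$ these requirements conflict, and the threshold rises in every Banach space.

This gain is numerically small, and we do not determine the best threshold except on the line. For $p\le 1/2$ we raise the threshold in uniformly convex spaces, but we leave open whether this is possible in all Banach spaces.

## 2. Semilocal convergence and an application

Write $\overline{O(z,r)}$ for the closed ball with center $z$ and radius $r$, and $a_+=\max\{a,0\}$. Define

$$I(b)=(1+p)\int_0^1\!\!\int_0^1\big[(1+p)s^pt^p-s^p-(1-s)^p-b\big]_+\,ds\,dt,$$

$$J(b)=(1+p)\int_0^1\!\!\int_0^1\big[(1+p)s^pt^p-t^p-1+b\big]_+\,ds\,dt,$$

$$c_p=\max_{0\le b\le1}\min\{I(b),J(b)\},\qquad H_p=(1-c_p)^{-p/(1+p)^3}.$$

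Here $c_p\le J(1)<1$. Both brackets are continuous and largest at $s=t=1$. Hence $I(b)>0$ exactly when $b<p$, and $J(b)>0$ exactly when $b>1-p$. It follows that

$$H_p>1\quad\text{for } \tfrac12<p\le1,\qquad H_p=1\quad\text{for }0<p\le\tfrac12 .$$

Our condition on the domain is

$$\overline{O(x_1,\rho\eta)}\subset D,\qquad \rho=\lambda_1+\min\{\lambda_2,\lambda_3\}. \tag{3}$$

For $H<1$ we have $\rho=\lambda_1+\lambda_3<\min\{\sigma,2\}$.

**Theorem 1.** *Let (2) and (3) hold with $H<H_p$. Then the sequence (1) is well defined and converges, with order at least $1+p$, to a simple zero $x^*$ of $f$, and*

$$\|x_n-x^*\|\le\eta\lambda_n,\qquad n\ge1. \tag{4}$$

*If $p>1/2$ and $1\le H<H_p$, then also*

$$\|x_n-x^*\|\le\eta H^{-1/p}\,(H/H_p)^{(1+p)^n/p},\qquad n\ge3. \tag{5}$$

**Proof.** Multiply the norm of $E_1$ by $1/\eta$ and that of $E_2$ by $B/\eta$. Then (2) holds with $B=\eta=1$ and with $K$ replaced by $L=(1+p)H$. We use this normalization in all proofs.

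Write $A(x)=f'(x)$ and $G(x)=A(x)^{-1}$, and let $f_n,A_n,G_n$ be the values of $f,A,G$ at $x_n$. For $x,y\in D$,

$$\|f(y)-f(x)-A(x)(y-x)\|\le H\|y-x\|^{1+p},\qquad \|G(x)-G(y)\|\le L\|x-y\|^p. \tag{6}$$

The second inequality follows from $G(x)-G(y)=G(x)[A(y)-A(x)]G(y)$. Steps 1 and 2 below do not use the assumption $H<H_p$.

*Step 1. Paths to a zero.* Call $z\in D$ admissible if $\overline{O(z,\|f(z)\|)}\subset D$. For such $z$ there is a $C^1$ path $\gamma_z:[0,1]\to D$ with

$$\gamma_z(0)=z,\qquad f(\gamma_z(t))=(1-t)f(z),\qquad \gamma_z'(t)=-G(\gamma_z(t))f(z).$$

Indeed, the inverse function theorem gives local existence and uniqueness. The speed is at most $\|f(z)\|$, so at the right end of any interval of existence the path has a limit in the above ball, from which it can be continued. Thus $z^*=\gamma_z(1)$ is a zero of $f$, and

$$\|\gamma_z(t)-z\|\le t\|f(z)\|,\qquad z-z^*=\int_0^1G(\gamma_z(t))f(z)\,dt. \tag{7}$$

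The map $z\mapsto z^*$ is locally constant on the set of admissible points. To see this, choose $\tau>0$ with $H\tau^p=1/2$. By (6) and $\|G\|\le1$,

$$\|x-y\|\le\tau\quad\Longrightarrow\quad\|x-y\|\le2\|f(x)-f(y)\|.$$

Let $z,z'$ be admissible, with $\|z-z'\|<\tau$ and $2\|f(z)-f(z')\|<\tau$. The implication shows that $\|\gamma_z(t)-\gamma_{z'}(t)\|$ never equals $\tau$. This distance therefore stays below $\tau$, and the same implication shows that it vanishes at $t=1$.

*Step 2. The error recursion.* By (6), $\|f_1\|\le\lambda_1$, so $x_1$ is admissible. Put

$$\gamma_1=\gamma_{x_1},\qquad x^*=\gamma_1(1),\qquad e_n=x_n-x^*,\qquad d=x_2-x_1=-G_1f_1 .$$

Then $\|e_1\|\le\lambda_1$ and $\|d\|\le\lambda_1$. Hence $x_2\in D$ and $\|f_2\|\le H\|d\|^{1+p}\le\lambda_2$. Whenever $x_n\in D$,

$$e_{n+1}=G_n\int_0^1[A_n-A(x_n-te_n)]e_n\,dt,\qquad \|e_{n+1}\|\le H\|e_n\|^{1+p}. \tag{8}$$

So (4) holds as long as the iterates are defined. If $H<1$, then $\lambda_n$ decreases to 0, and induction gives $\|x_n-x_1\|\le\lambda_1+\lambda_3=\rho$ for $n\ge3$. This proves the theorem for $H<1$.

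From now on let $H\ge1$, and put $\theta=H^{-1/p}$. Then $\theta\le1\le\lambda_1\le\lambda_2\le\lambda_3$ and $\rho=\lambda_1+\lambda_2$. If $\|e_n\|<\theta$, then $\|x_n-x_1\|<\rho$, so $x_n\in D$, and (8) reads

$$\|e_{n+1}\|/\theta\le(\|e_n\|/\theta)^{1+p}. \tag{9}$$

Thus convergence with order at least $1+p$ follows as soon as one error is smaller than $\theta$.

We also record a representation of $e_2$. Put

$$M=L\lambda_1^{1+p}=(1+p)\lambda_2,\qquad v(s)=G(\gamma_1(s))f_1,\qquad w(s)=v(s)+d.$$

Since $v(0)=-d$, relations (6) and (7) give

$$e_1=\int_0^1v(s)\,ds,\qquad e_2=\int_0^1w(s)\,ds,\qquad \|v(s)\|\le\lambda_1,\qquad \|w(s)\|\le Ms^p. \tag{10}$$

*Step 3. The first estimate of $e_3$.* Put $N=L\lambda_2^p$ and $\Lambda=(1+p)\lambda_3$. Then

$$NM=(1+p)\Lambda,\qquad M\le\Lambda,\qquad N\lambda_1\le N\lambda_2=\Lambda. \tag{11}$$

Let $y(s)=[A(x_1+sd)-A_1]d$ for $0\le s\le 1$. Then

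$$f_2=\int_0^1y(s)\,ds,\qquad \|y(s)\|\le Ms^p,\qquad \|y(1)-y(s)\|\le M(1-s)^p .$$

Choose $\chi\in E_1^*$ with $\|\chi\|\le1$ and $\chi(e_3)=\|e_3\|$. Put $\Phi=\chi\circ G_2$, so that $\|\Phi\|\le1$, and define

$$b=-\Phi(y(1))/M\in[-1,1].$$

For $z=x_1+sd$ with $0\le s\le1$, we have $\|z-x_1\|\le s\lambda_1$ and, by (6), $\|f(z)\|\le(1-s)\lambda_1+\lambda_2$. By (3), every point of the segment $[x_1,x_2]$ is therefore admissible. By Step 1, the path $\gamma_2=\gamma_{x_2}$ ends at the same zero $x^*$. Now (7) gives

$$e_3=e_2-G_2f_2=\int_0^1[G(\gamma_2(t))-G_2]f_2\,dt,$$

and hence

$$\|e_3\|=\int_0^1\!\!\int_0^1P(s,t)\,ds\,dt,\qquad P(s,t)=\chi\big([G(\gamma_2(t))-G_2]\,y(s)\big).$$

By (6) and (7), $P(s,t)\le NMs^pt^p$. On the other hand,

$$P(s,t)=\chi\big(G(\gamma_2(t))y(s)\big)+\Phi\big(y(1)-y(s)\big)-\Phi(y(1))\le M\big[s^p+(1-s)^p+b\big].$$

The last bracket is nonnegative, because $s^p+(1-s)^p\ge1$. So (11) yields

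$$P(s,t)\le\Lambda\min\big\{(1+p)s^pt^p,\ s^p+(1-s)^p+b\big\}.$$

Integrating, and using $\min\{X,Y\}=X-(X-Y)_+$, we obtain

$$\|e_3\|\le\lambda_3\,(1-I(b)). \tag{12}$$

*Step 4. The second estimate of $e_3$.* Put $z_t=x_2-te_2$ and $\xi_t=\Phi\circ[A_2-A(z_t)]\in E_1^*$. Since $\|e_2\|\le\lambda_2$, we have $\|\xi_t\|\le Nt^p$. By (8) and (10),

$$\|e_3\|=\int_0^1\!\!\int_0^1\xi_t(w(s))\,ds\,dt,\qquad \xi_t(w(s))\le NMs^pt^p .$$

Both $x_2$ and $x^*$ lie within $\lambda_1$ of $x_1$, hence so does $z_t$. Therefore

$$\xi_t(d)=\Phi(y(1))-\Phi\big([A(z_t)-A_1]d\big)\le M(1-b),$$

and

$$\xi_t(w(s))=\xi_t(v(s))+\xi_t(d)\le N\lambda_1t^p+M(1-b).$$

Since $b\le1$, (11) yields

$$\xi_t(w(s))\le\Lambda\min\big\{(1+p)s^pt^p,\ t^p+1-b\big\}.$$

Integration gives

$$\|e_3\|\le\lambda_3\,(1-J(b)). \tag{13}$$

*Step 5. Conclusion.* Let $\beta$ attain the maximum defining $c_p$. The function $I$ is nonincreasing and $J$ is nondecreasing. So $I(b)\ge c_p$ if $b\le\beta$, and $J(b)\ge c_p$ if $b\ge\beta$. In either case (12) or (13) gives

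$$\|e_3\|\le(1-c_p)\lambda_3=\theta\,(H/H_p)^{(1+p)^3/p}<\theta .$$

Convergence and (5) now follow from (9). □

**Corollary 1.** *Let (2) and (3) hold with $p=1$. If $BK\eta\le2.004$, then (1) converges at least quadratically to a zero of $f$.*

**Proof.** For $0<\kappa\le1$ let

$$F(\kappa)=\int_0^1\!\!\int_0^1(st-\kappa)_+\,ds\,dt=\frac14-\kappa+\frac34\kappa^2-\frac12\kappa^2\ln\kappa .$$

For $p=1$ and $0\le b<1$ we have $I(b)=4F((1+b)/2)$ and $J(b)=F(1-b)$. At $b=0.438$ these values exceed $0.01596$ and $0.01588$, respectively. Hence $H_1^8>1/0.98412>1.002^8$, while $H=BK\eta/2\le1.002$. □

Convexity of the norm allows us to treat every exponent. Recall that the modulus of convexity of $E_1$ is the nondecreasing function

$$\delta(\varepsilon)=\inf\big\{1-\tfrac12\|a+a'\|:\ \|a\|\le1,\ \|a'\|\le1,\ \|a-a'\|\ge\varepsilon\big\},\qquad\varepsilon\le2 .$$

The space is uniformly convex if $\delta(\varepsilon)>0$ for all $\varepsilon>0$. Examples are Hilbert spaces and $L^q$ with $1<q<\infty$.

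**Theorem 2.** *Let (2) and (3) hold with $H\ge1$, and put $k=H^{1+1/p}$. If*

$$k\big[1-\delta\big(2/k-2^{1-p}k^p\big)\big]<1, \tag{14}$$

*then (1) converges to a zero of $f$ with order at least $1+p$. In particular, let $E_1$ be uniformly convex and $0<p\le1$. Then there is $\widetilde H>1$, depending only on $p$ and $\delta$, such that (2), (3) and $H<\widetilde H$ imply this convergence.*

**Proof.** We have $\lambda_1=k\theta$ and $\lambda_2=k^{1+p}\theta$. By (9), it suffices to exclude $\|e_2\|\ge\theta$. Suppose this inequality holds. Then $\|e_1\|\ge\theta$ by (8). Put

$$a=2\int_0^{1/2}v(s)\,ds,\qquad a'=2\int_{1/2}^1v(s)\,ds .$$

By (10), both vectors have norm at most $\lambda_1$, their midpoint is $e_1$, and $\|a+d\|\le2^{-p}\lambda_2$. Since $a'-a=2[e_2-(a+d)]$,

$$\|a'-a\|/\lambda_1\ge2(\theta-2^{-p}\lambda_2)/\lambda_1=2/k-2^{1-p}k^p .$$

Therefore $\theta\le\|e_1\|\le k\theta\,[1-\delta(2/k-2^{1-p}k^p)]$, contrary to (14).

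For $k$ close to 1, the argument of $\delta$ in (14) exceeds $1-2^{-p}>0$. So if $E_1$ is uniformly convex, (14) holds on an interval $1\le H<\widetilde H$. Theorem 1 covers $H<1$. □

In Hilbert space a weighted average gives a better constant.

**Corollary 2.** *Let $E_1$ be a Hilbert space, and let (2) and (3) hold with $p=1$. If $BK\eta\le2.1$, then (1) converges at least quadratically to a zero of $f$.*

**Proof.** We may assume $1\le H\le1.05$. Then $X=H^4<1.2156$, $\lambda_1^2=X\theta^2$ and $M=2X\theta$. Suppose again that $\|e_2\|\ge\theta$, so that $\|e_1\|\ge\theta$. By (10),

$$\int_0^1\|v-e_1\|^2ds=\int_0^1\|v\|^2ds-\|e_1\|^2\le(X-1)\theta^2 .$$

The weight $\omega(s)=(0.6-s)_+$ satisfies

$$\int_0^1\omega\,ds=0.18,\qquad\int_0^1s\,\omega\,ds=0.036,\qquad\int_0^1(\omega-0.18)^2ds=0.0396 .$$

Since $v-e_1=w-e_2$,

$$\Big\|\int_0^1(\omega-0.18)(v-e_1)\,ds\Big\|=\Big\|\int_0^1\omega w\,ds-0.18\,e_2\Big\|\ge(0.18-0.072X)\,\theta>0 .$$

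The Cauchy–Schwarz inequality gives $(0.18-0.072X)^2\le0.0396\,(X-1)$. This is impossible, since the left side exceeds $0.00855$ and the right side is below $0.00854$. Hence $\|e_2\|<\theta$, and (9) applies. □

The scalar case limits any further improvement of the threshold or the radius. In view of [7], we claim no novelty for the next theorem when $p=1$.

**Theorem 3.** *Let $E_1=E_2=\mathbb R$ and $0<p\le1$.*

(i) *Conditions (2), (3) and $H<2^{p/(1+p)}$ imply that (1) converges to a zero of $f$.*

(ii) *For $H=2^{p/(1+p)}$ there is an $f$ satisfying (2) on $D=\mathbb R$ for which (1) enters a cycle of length two.*

(iii) *For no $H>0$ can $\rho$ in (3) be replaced by a number smaller than $H$.*

**Proof.** (i) We may assume $H\ge1$. Since $f'$ has constant sign, (10) shows that $e_1$ and $-d$ have the same sign. Thus $|e_2|=\big||e_1|-|d|\big|$.

Suppose $|e_2|\ge\theta$. Then $|e_1|\ge\theta$ by (8). Also $|e_2|\le|f_2|\le H|d|^{1+p}$ because $|f'|\ge1$, so $|d|\ge\theta$. The larger of $|e_1|$ and $|d|$ is therefore at least $2\theta$. Both are at most $H$, so $H\ge2H^{-1/p}$, contrary to the assumption. Hence $|e_2|<\theta$, and (9) applies.

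(ii), (iii) The functions

$$u_0(x)=\big(1-(x_+)^p\big)_+,\qquad u_1(x)=\big((\min\{x-1,\,1+H-x\})_+\big)^p$$

are $p$-Hölder continuous with constant 1. For $\alpha\in\{0,1\}$ define $f$ by

$$f(0)=-(1+L),\qquad f'=1+L\max\{u_0,\alpha u_1\},\qquad L=(1+p)H.$$

Starting from $x_0=0$ we get $x_1=1$, $f(x_1)=-H$ and $x_2=1+H$. Condition (2) holds with $B=\eta=1$ and $K=L$.

If $\alpha=1$, then $f'(x_2)=1$ and $f(x_2)=2^{-p}H^{2+p}$. For $H^{1+p}=2^p$ this gives $x_3=x_1$, which proves (ii).

If $\alpha=0$, the only zero is $1+H$. The domain $D=(-\infty,1+H)$ contains every closed ball about $x_1$ of radius less than $H$, but it contains no zero. This proves (iii). □

We finish by showing the effect of the smaller ball on a forced version of the boundary value problem in [3]:

$$x''+|x|^{1/2}x+43=0,\qquad x(0)=x(1)=0 .$$

Central differences with an even number $m$ of subintervals lead to $f(x)=0$ in $\mathbb R^{m-1}$, where

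$$f(x)_i=(Tx)_i-|x_i|^{1/2}x_i-43,\qquad T=m^2\operatorname{tridiag}(-1,2,-1).$$

We use the maximum norm. The matrix $T^{-1}$ is nonnegative, with row sums $i(m-i)/(2m^2)$, so $\|T^{-1}\|=1/8$. Start from the zero vector, and take $D=\{x:\|x\|<R\}$ with $\frac32\sqrt R<8$. The first iterate has norm $43/8$. With the Banach lemma we obtain (2) for

$$p=\tfrac12,\qquad K=\tfrac32,\qquad\eta=\tfrac{43}8,\qquad B=\big(8-\tfrac32\sqrt R\big)^{-1}. \tag{15}$$

For $R=11.56$ we find $H<0.8$, $\rho<1.147$ and $(1+\rho)\eta<R$. Thus (3) holds, and Theorem 1 proves convergence for every even $m$.

With the constants (15), no choice of $R$ satisfies the hypotheses of [3, Theorem 1]. Those hypotheses require $H<1$ and $(1+\sigma)\eta<R$, and hence

$$\frac1H+\frac32\sqrt{1+\sigma}<\frac8{\sqrt\eta}<3.46 .$$

Now $\sigma$ increases with $H$, and it exceeds $0.7,\ 0.95,\ 1.3,\ 1.9$ at $H=0.5,\ 0.6,\ 0.7,\ 0.8$, respectively. On each of the five subintervals of $(0,1)$ determined by these points, the left side is therefore greater than $3.5$.
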